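\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{hypo}{Assumption}
\renewcommand{\thehypo}{A.\arabic{hypo}}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Globally exponentially convergent rigid-body angular velocity estimation from a single direction, under a necessary and sufficient condition on bounded motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth observer is proposed for the angular velocity of a rigid body with known inertia and torque, using the noise-free measurement of only one row of the attitude matrix. The velocity and the torque are assumed bounded, but the bounds need not be known. Under an explicit condition on the motion, the error converges exponentially from every initial estimate, at an assignable rate and uniformly in the initial time. If the principal moments of inertia are distinct, zero estimation error is uniformly globally exponentially stable. For the other bodies the overshoot constant is uniform on bounded sets of initial errors. The condition is also necessary for such convergence, among locally Lipschitz time-invariant observers that reproduce every motion when correctly initialized, with locally uniform bounds on their state. It holds for almost all free rotations of a body with distinct moments. It neither implies nor follows from persistence of excitation of the measured direction.
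\end{abstract}

\section{Introduction}\label{sec:intro}

Attitude control without rate gyros often relies on an observer that recovers the angular velocity from orientation data and Euler's equations. Such observers fall into two groups. Those of the first group use the full attitude or two independent directions. Those of the second group use one direction, such as that of the Sun. In this case the kinematics carry no information on the spin about the measured direction, which has to be inferred from the dynamics.

The first group goes back to Salcudean \cite{Sal}, and global results are available. Berkane, Abdessameud and Tayebi \cite{BAT} obtained global exponential stability with a hybrid observer. Sarras \cite{S16} proposed a continuous globally exponential observer that uses two rows of the attitude matrix and a known bound on the velocity. He later treated two or more arbitrary directions without additional information on the velocity \cite{S20}. Ferrante and Besan\c con \cite{FB} gave a simple globally asymptotically stable design from the full attitude.

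This paper concerns the second group. The extension to one row is left open in \cite{S16}, where it is expected to require persistence of excitation. Deterministic algorithms and extended Kalman filters for one direction appear in \cite{OD,PO}, and a Lie-derivative analysis of attitude and rate observability appears in \cite{CO}. The strongest convergence theorem that we know is that of Magnis and Petit \cite[Theorem~2]{MP}. It assumes that the measured direction $r$ is persistently exciting, meaning that for some $T,\mu>0$
\begin{equation}\label{eq:PE}
\int_t^{t+T} r_\times^Tr_\times\,ds\succeq\mu I\qquad\text{for all }t.
\end{equation}
It gives \emph{local} uniform exponential stability, provided that the inertia is close enough to isotropic relative to the speed and the level of excitation.

Compared to \cite{S16,S20}, the observer below uses one direction instead of two, at the price of a bounded torque and a condition on the motion. Unlike \cite{S16}, it does not use a bound on the velocity. Compared to \cite{MP}, convergence is global, its rate is assignable, and every physical inertia matrix is allowed. Moreover, \eqref{eq:PE} is replaced by a condition, called (E) below, that is both sufficient (Theorem~\ref{th:main}) and necessary within a broad class of observers (Theorem~\ref{th:nec}).

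The design draws on several known ideas. Splitting the velocity into the derivative of the direction and the momentum along it is classical Routh reduction. Psiaki and Oshman \cite{PO} already estimate this momentum component by nonlinear least squares. The filters are of the type used in the adaptive observers of Kreisselmeier \cite{Kre} and Zhang \cite{Zha}. Differentiation of the output is avoided by a change of variables, and the estimates are not confined to the sphere, as in \cite{KSA,S16}. The gain law combines a dynamic high gain in the spirit of Praly \cite{Pra} with an integrated output error as in \cite{WB}. What is added here is the exact condition on the motion, the use of the momentum and its square as separate unknowns without strengthening that condition, and an analysis that is uniform in the initial error.

Section~\ref{sec:model} gives the model and the condition. Section~\ref{sec:observer} contains the observer, the stability proof and the converse. Section~\ref{sec:ex} examines the condition on examples, and Section~\ref{sec:concl} concludes.

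\section{Model and Measurements}\label{sec:model}

The attitude $R\in\mathtt{SO}(3)$ and the angular velocity $\omega$ in body axes satisfy $\dot R=R\omega_\times$, where $\omega_\times x=\omega\times x$. Let $r\in\mathbb S^2$ be a transposed row of $R$, or any fixed inertial direction expressed in body axes. Then
\begin{equation}\label{eq:model}
\dot r=r\times\omega,\qquad J\dot\omega=J\omega\times\omega+\tau .
\end{equation}
The direction $r$, the torque $\tau$ and the constant inertia matrix $J$ are available. A \emph{motion} is a solution $(r,\omega,\tau)$ of \eqref{eq:model} with $\tau$ measurable. It is defined on $[0,\infty)$ unless stated otherwise.

\begin{hypo}\label{as:1}
$J$ is symmetric and positive definite, with smallest and largest eigenvalues $J_m$ and $J_M$, and
\[
H:=(\tr J)I-2J\succeq0 .
\]
\end{hypo}

\begin{hypo}\label{as:2}
$\omega$ and $\tau$ are bounded. The bounds are not known.
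\end{hypo}

The inequality $H\succeq0$ is the triangle inequality between the principal moments, which every rigid body satisfies.

A vector signal $f$ is called \emph{persistent} if there are $T,\mu>0$ such that $\int_t^{t+T}|f|^2ds\ge\mu$ for all $t\ge0$. This concerns only the norm of $f$. Our condition on the motion is
\begin{equation}
Hr\times(\omega+\lambda r)\ \text{ is persistent for every constant }\lambda\in\R. \tag{E}
\end{equation}
The constants $T,\mu$ may depend on $\lambda$, and the observer does not use them.

\subsection*{A reduced model}

Set
\[
w=\dot r,\qquad p=r^TJ\omega,\qquad q=p^2/2,\qquad \theta=\col(p,q),
\]
and define the following functions of $r$:
\[
j=r^TJr,\qquad n=r/j,\qquad Lx=(I-nr^TJ)(x\times r),\qquad F=r_\times J^{-1}.
\]
Since $w\times r=\omega-(r^T\omega)r$ and $(I-nr^TJ)r=0$, we have
\begin{equation}\label{eq:split}
\omega=Lw+pn .
\end{equation}
From \eqref{eq:model}, $\dot p=r^T\tau$ and $\dot w=w\times\omega+F(J\omega\times\omega+\tau)$. Substituting \eqref{eq:split} gives
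\begin{equation}\label{eq:red}
\dot w=Q(w)+\phi(w)\theta+F\tau,\qquad \dot\theta=N\theta+u,
\end{equation}
where $\phi(x)=[\,Bx\ \ g\,]\in\R^{3\times2}$ and
\begin{gather*}
Q(x)=x\times Lx+F(JLx\times Lx),\qquad
Bx=x\times n+F(JLx\times n+Jn\times Lx),\\
g=2F(Jn\times n),\qquad
N=\begin{bmatrix}0&0\\ r^T\tau&0\end{bmatrix},\qquad u=\col(r^T\tau,0).
\end{gather*}
The matrix $I-nr^TJ$ is a $J$-orthogonal projection, so $\|L\|\le\sqrt{J_M/J_m}$. Also $\|F\|,|n|\le1/J_m$. With $c:=(2+3/J_m)(J_M/J_m)^2$ it follows that
\begin{equation}\label{eq:c}
|Q(x)-Q(x')|\le c(|x|+|x'|)|x-x'|,\qquad\|B\|\le c .
\end{equation}

\subsection*{Motions with the same output}

The next lemma explains (E). For $\lambda\in\R$ put
\[
f_\lambda=Bw+(p+\lambda)g,\qquad
\Delta_\lambda=j^{-1}(I-Jn\,r^T)\big[Hr\times(\omega+\lambda n)\big].
\]

\begin{lem}\label{lem:twin}
Under \ref{as:1} and \ref{as:2}:
\begin{enumerate}
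\item[(i)] for every $\nu\in\R$, $(r,\ \omega+\nu n,\ \tau+\nu\Delta_{\nu/2})$ is a motion;
\item[(ii)] $f_\lambda=-F\Delta_\lambda$ and $|\Delta_\lambda|\le J_M|f_\lambda|$;
\item[(iii)] {\rm(E)} holds if and only if $f_\lambda$ is persistent for every $\lambda$;
\item[(iv)] $g$ is persistent if and only if $Jr\times r$ is, and this is the case when {\rm(E)} holds and the principal moments are distinct.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Adding $s(t)r$ to $\omega$ does not change $\dot r$. It changes $J\dot\omega-J\omega\times\omega$ by
\[
\dot sJr+s\big[J(r\times\omega)-Jr\times\omega-J\omega\times r\big]-s^2Jr\times r
=\dot sJr+s\,Hr\times(\omega+sr/2).
\]
Here we used $J(x\times y)+Jx\times y+x\times Jy=(\tr J)\,x\times y$, which is immediate in principal axes. Moreover, for every scalar $a$,
\begin{equation}\label{eq:jdot}
\tfrac{d}{dt}j=2r^TJ(r\times\omega)=r^T\big[Hr\times(\omega+ar)\big].
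\end{equation}
Taking $s=\nu/j$ proves (i).

(ii) The motion in (i) has the same $w$, and its momentum component is $p+\nu$. Subtracting the equations \eqref{eq:red} for the two motions gives $\nu f_{\nu/2}+\nu F\Delta_{\nu/2}=0$. This proves the identity for $\lambda\ne0$, and for $\lambda=0$ by continuity. For $x\perp r$ we have $|x||Fx|\ge x^TJ^{-1}x$, so
\begin{equation}\label{eq:Finj}
|x|\le J_M|Fx|\qquad(x\perp r).
\end{equation}
It remains to note that $\Delta_\lambda\perp r$.

(iii) Call \emph{limit motion} any locally uniform limit of a sequence $(r,\omega)(t_i+\cdot)$ with $t_i\ge0$. It satisfies $\dot r=r\times\omega$, hence \eqref{eq:jdot}. The pair $(r,\omega)$ is bounded and Lipschitz. By the Arzel\`a--Ascoli theorem, a continuous function of $(r,\omega)$ fails to be persistent if and only if it vanishes identically along some limit motion.

Suppose that $Hr\times(\omega+\lambda r)\equiv0$ along a limit motion. Then $j$ is constant by \eqref{eq:jdot}, so $\Delta_{\lambda j}\equiv0$ and $f_{\lambda j}\equiv0$.

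Conversely, suppose that $f_\lambda\equiv0$ along a limit motion. Then $\Delta_\lambda\equiv0$, so at each time $Hr\times(\omega+\lambda n)=aJr$ for some scalar $a$. The scalar product with $Hr$ gives $a\,r^THJr=0$. Since $H\succeq0$ commutes with $J$, either $a=0$ or $Hr=0$. In both cases $Hr\times(\omega+\lambda n)=0$. Thus $j$ is constant, and (E) fails at the constant $\lambda/j$.

(iv) The equivalence follows from \eqref{eq:Finj}. Let the moments be distinct and let $Jr\times r\equiv0$ along a limit motion. Then $r$ is an eigenvector of $J$, and it is constant by continuity. So $\omega$ and $Hr$ are both parallel to $r$, and (E) fails.
\end{proof}

\emph{Problem statement.} Under \ref{as:1} and \ref{as:2}, design a continuous observer driven by $r$ and $\tau$ whose estimate converges exponentially to $\omega$ from every initial estimate, uniformly in the initial time, and determine the motions for which this is possible.

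\section{Observer design}\label{sec:observer}

Write $s_+=\max(s,0)$. Fix two smooth scalar functions on $\R$:
\begin{itemize}
\item $\sigma$, with $\sigma(s)\ge s_+$ for all $s$ and $\sigma(s)=0$ for $s\le-1$;
\item $\varsigma$, with values in $[0,2]$, equal to $2/(1+\sqrt{1+2s})$ for $|s|\le\frac14$ and to $0$ for $|s|\ge\frac12$.
\end{itemize}
The observer state consists of $\xi,\hat r\in\R^3$, $\psi\in\R^2$, $\Phi\in\R^{3\times2}$, a symmetric positive definite $S\in\R^{2\times2}$, and a gain $k>0$. Define
\begin{gather*}
\zeta=\xi+kr,\qquad b=\psi+\Phi^Tr,\qquad
\hat\theta=\col(\hat p,\hat q)=S^{-1}b,\qquad \hat w=\zeta+\Phi\hat\theta,\\
K=\Phi S^{-1}\Phi^T,\qquad \kappa=1+24c^2\big(1+|\hat w|^2+|\hat\theta|^2\big).
\end{gather*}
The dynamics are
\begin{subequations}\label{eq:obs}
\begin{align}
\dot k&=k^2\sigma(\kappa-k)+(1+\tr K)|\hat r-r|^2,\label{eq:k}\\
\dot\Phi&=-k\Phi-\Phi N+\phi(\hat w),\label{eq:Phi}\\
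\dot S&=-kS-N^TS-SN+\Phi^T\Phi,\label{eq:S}\\
\dot{\hat r}&=\hat w-k(\hat r-r),\\
\dot\xi&=Q(\hat w)+F\tau-\Phi u-k\zeta-\dot k\,r,\\
\dot\psi&=-kb-N^Tb+Su-\Phi^T\zeta-\dot\Phi^Tr .
\end{align}
\end{subequations}
In the last two lines, $\dot k$ and $\dot\Phi$ stand for the right-hand sides of \eqref{eq:k} and \eqref{eq:Phi}, so no signal is differentiated. With
\[
v=\col(1,\hat p),\qquad \gamma=\frac{v^TS\col(0,1)}{v^TSv},\qquad \beta=\hat q-\tfrac12\hat p^2,
\]
the output is
\begin{equation}\label{eq:out}
\hat\omega=L\hat w+\check p\,n,\qquad \check p=\hat p+\gamma\beta\,\varsigma(\gamma^2\beta).
\end{equation}
The correction in $\check p$ exploits the relation $q=p^2/2$. It is needed only for part (b) below. The estimation errors are
\[
z=\hat w-w,\qquad\tilde\theta=\col(\tilde p,\tilde q)=\hat\theta-\theta,\qquad\tilde r=\hat r-r .
\]

\begin{thm}\label{th:main}
Consider a motion satisfying \ref{as:1}, \ref{as:2} and {\rm(E)}. Fix $\Phi_0$, $S_0\succ0$ and $k_0\ge1$. Start \eqref{eq:obs} at any time $t_0\ge0$ with $(\Phi,S,k)=(\Phi_0,S_0,k_0)$ and arbitrary $\xi,\psi,\hat r$, and let $d_0=|(z,\tilde\theta,\tilde r)(t_0)|$. Then the solution exists and is bounded on $[t_0,\infty)$, and
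\begin{equation}\label{eq:main}
|\hat\omega(t)-\omega(t)|\le C\,d_0\,e^{-k_0(t-t_0)/3}\qquad(t\ge t_0).
\end{equation}
The constant $C$ can be chosen as follows.
\begin{enumerate}
\item[(a)] Suppose that $Jr\times r$ is persistent, which is automatic if the principal moments are distinct. Then one $C$ serves for all $t_0$ and all initial $\xi,\psi,\hat r$. The bound \eqref{eq:main} also holds for $|(z,\tilde\theta,\tilde r)(t)|$, so zero error is uniformly globally exponentially stable.
\item[(b)] In all cases, for every $\bar d>0$, one $C$ serves for all $t_0$ and all initial conditions with $d_0\le\bar d$.
\end{enumerate}
\end{thm}

\begin{proof}
A forward time shift preserves the bounds on the motion and all persistence constants, so we take $t_0=0$. In Steps 1--6, constants depend only on $J$, these bounds and persistence constants, and $\Phi_0,S_0,k_0$. They do not depend on the initial errors. The letter $C$ denotes such a constant and may change from line to line. Until completeness is proved in Step~5, we work on the maximal interval of existence. The gain is nondecreasing, so $k\ge k_0\ge1$. Put $A(t)=\int_0^tk\,ds$.

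\medskip\noindent\emph{Step 1: error dynamics.}
From \eqref{eq:obs},
\[
\dot\zeta=Q(\hat w)+F\tau-\Phi u-k(\zeta-w),\qquad
\dot b=-kb-N^Tb+Su+\Phi^T(w-\zeta).
\]
Let $\eta=z-\Phi\tilde\theta=\zeta+\Phi\theta-w$ and $\delta=Q(\hat w)-Q(w)+pBz$. Using \eqref{eq:red}, we obtain
\begin{gather}
\dot\eta=-k\eta+\delta,\qquad
\dot{\tilde\theta}=N\tilde\theta-S^{-1}\Phi^Tz,\qquad
\dot{\tilde r}=-k\tilde r+z,\label{eq:err}\\
\dot z=-Kz+h,\qquad h:=-kz+\delta+\phi(\hat w)\tilde\theta .\label{eq:z}
\end{gather}
By \eqref{eq:c}, $|\delta|\le D|z|$ with $D=c(|\hat w|+|w|+|p|)$. Since $K\succeq0$, \eqref{eq:z} gives
\begin{equation}\label{eq:oneside}
|z(t)|\le|z(s)|+\int_s^t|h|\qquad(s\le t).
\end{equation}

Consider
\[
V_1=|\eta|^2+\tilde\theta^TS\tilde\theta,\qquad V=V_1+\tfrac14|\tilde r|^2 .
\]
Because $|\Phi\tilde\theta|^2-2z^T\Phi\tilde\theta=|\eta|^2-|z|^2$, equations \eqref{eq:S} and \eqref{eq:err} yield
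\begin{equation}\label{eq:V1}
\dot V_1\le-kV_1+(1-k)|\eta|^2+2D|\eta||z|-|z|^2 .
\end{equation}
Now use $2D|\eta||z|\le2D^2|\eta|^2+\frac12|z|^2$ and $\frac{d}{dt}|\tilde r|^2\le-k|\tilde r|^2+|z|^2$. This gives
\begin{equation}\label{eq:V}
\dot V\le(m-k)V-\tfrac14|z|^2,\qquad m:=(1+2D^2-k)_+ .
\end{equation}
The function $m$ involves unmeasured quantities. Steps 2--4 show that $\int m\le C$.

\medskip\noindent\emph{Step 2: bounds on the filters.}
This step does not use (E). By \eqref{eq:k},
\begin{equation}\label{eq:lag}
\int_s^t(\kappa-k)_+\le\int_s^t\frac{\dot k}{k^2}\le\min\{1,\ k(t)-k(s)\}.
\end{equation}
Fix $t$ and $x\in\R^2$. For $s\le t$ let
\[
\vartheta(s)=\col\big(x_1,\ x_2+x_1(p(s)-p(t))\big),\qquad\chi(s)=\Phi(s)\vartheta(s).
\]
Then $\dot\vartheta=N\vartheta$, $\vartheta(t)=x$ and $|x|/C\le|\vartheta|\le C|x|$. From \eqref{eq:Phi} and \eqref{eq:S},
\begin{equation}\label{eq:chi}
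\dot\chi=-k\chi+\phi(\hat w)\vartheta,\qquad
e^{A(t)}x^TS(t)x=\vartheta(0)^TS_0\vartheta(0)+\int_0^te^{A}|\chi|^2 .
\end{equation}
We have $\|\phi(\hat w)\|\le C\kappa\le C(k+(\kappa-k)_+)$. Variation of constants and \eqref{eq:lag} give $|\chi|\le C|x|$. Hence
\begin{equation}\label{eq:filters}
\|\Phi\|\le C,\qquad C^{-1}e^{-A}I\preceq S\preceq CI .
\end{equation}
Since $\tr N=0$, we have $\tr K=2k+\frac{d}{dt}\log\det S$. So $G(t):=\int_0^t(1+\tr K)\le C+3A(t)$, and integration by parts gives
\begin{equation}\label{eq:trK}
\int_0^t(1+\tr K)e^{-A}=G(t)e^{-A(t)}+\int_0^tGe^{-A}\dot A\le C .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound on $S$.}
Let $\mathcal C_\Lambda=\{x\in\R^2:|x_2|\le\Lambda|x_1|\}$ and $\mathcal C_\infty=\R^2$. We claim that for every finite $\Lambda$, and also for $\Lambda=\infty$ in case (a), there are $T,\epsilon>0$ such that, for $t\ge T$,
\begin{equation}\label{eq:exc}
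\int_{t-T}^t|z|^2\le\epsilon\quad\Longrightarrow\quad
x^TS(t)x\ge\frac{\epsilon\,e^{A(t-T)-A(t)}}{k(t)^2}\,|x|^2\quad\text{for all }x\in\mathcal C_\Lambda .
\end{equation}

Take a unit vector $x\in\mathcal C_\Lambda$ and the functions $\vartheta,\chi$ of Step~2. Then
\[
f:=\phi(w)\vartheta=a_1f_0+a_2g,\qquad(a_1,a_2)=(x_1,\ x_2-x_1p(t)).
\]
For finite $\Lambda$, the pair $(a_1,a_2)$ lies in a fixed compact subset of $\{a_1\ne0\}$. For $\Lambda=\infty$, it lies in a fixed compact subset of $\R^2\setminus\{0\}$. For each pair in that compact set, $a_1f_0+a_2g$ is persistent by Lemma~\ref{lem:twin}(iii),(iv). As $f_0$ and $g$ are bounded, the persistence constants can be chosen locally uniformly in the pair. By compactness there are $T>2$ and $\mu>0$ such that $\int|f|^2\ge\mu$ on every interval of length $T-2$, for all these pairs.

The signals $f$ are uniformly bounded and uniformly Lipschitz by \ref{as:2}. Also $f=\dot\chi+k\chi-x_1Bz$ by \eqref{eq:chi}. On $[t-T,t]$ let $\varpi(s)=\min\{1,\,s-t+T,\,t-s\}$. Integrating the term in $\dot\chi$ by parts,
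\[
\mu\le\int_{t-T}^t\varpi f^T(\dot\chi+k\chi-x_1Bz)\le Ck(t)\|\chi\|_2+C\|z\|_2,
\]
where the norms are those of $L^2(t-T,t)$. If $\|z\|_2\le\mu/(2C)$, then $\|\chi\|_2\ge\mu/(2Ck(t))$. The second identity in \eqref{eq:chi} now gives \eqref{eq:exc} with $\epsilon=\mu^2/(2C)^2$.

\medskip\noindent\emph{Step 4: the integral of $m$ is bounded.}
Let $k^*=2+12c^2\sup(|w|^2+p^2)$, with the supremum taken over the whole motion. We have
\[
1+2D^2\le1+6c^2(|\hat w|^2+|w|^2+p^2).
\]
The right-hand side is always at most $(\kappa+k^*)/2$. It is at most $\kappa$ when $|z|\le1$ and $|\tilde p|\le1$. Therefore
\begin{equation}\label{eq:m}
m\le(\kappa-k)_++k^*\mathbf 1_{\mathcal B},\qquad
\mathcal B:=\{t\in\mathcal I:\max(|z|,|\tilde p|)>1\},
\end{equation}
where $\mathcal I=\{t:k(t)<k^*\}$ is an initial interval, possibly empty or unbounded. By \eqref{eq:lag} it suffices to bound the measure of $\mathcal B$. We show that the errors are small whenever $k$ has been almost constant for a while.

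On $\mathcal I$, \eqref{eq:filters} gives $|z|+|h|+V_1\le C\kappa$. By \eqref{eq:lag}, the integral of $\kappa$ over a unit interval in $\mathcal I$ is at most $k^*+1$. Averaging \eqref{eq:oneside} over $s\in[t-1,t]$ shows that $|z|\le C$, and hence $D\le C$, on $\mathcal I\cap[1,\infty)$.

Let $t\in\mathcal I$ with $t\ge2$, and put $a=k(t)-k(t-1)\le k^*$. In the next three displays, integrals and maxima are over $[t-1,t]$. By \eqref{eq:k} and \eqref{eq:z},
\[
\int\big(|\tilde r|^2+\tilde r^TK\tilde r\big)\le a,\qquad
\int z^TKz=\int z^Th-\big[\tfrac12|z|^2\big]_{t-1}^t\le C .
\]
Next,
\[
\max|\tilde r|^2\le\int\big(|\tilde r|^2+2|\tilde r||\dot{\tilde r}|\big)\le C\sqrt a .
\]
Substitute $z=\dot{\tilde r}+k\tilde r$ in one factor of $|z|^2$ and integrate by parts. With the Cauchy--Schwarz inequality for the term in $K$,
\[
\int|z|^2=\big[z^T\tilde r\big]_{t-1}^t+\int\big(kz^T\tilde r+z^TK\tilde r-h^T\tilde r\big)\le Ca^{1/4}.
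\]
For $0<l\le1$, averaging \eqref{eq:oneside} over $s\in[t-l,t]$ and using \eqref{eq:lag} gives
\[
|z(t)|\le C\big(l^{-1/2}a^{1/8}+l+a\big).
\]
Choose $l=\min(1,a^{1/12})$, or let $l\to0$ if $a=0$. We obtain
\begin{equation}\label{eq:zsmall}
|z(t)|\le C\big(k(t)-k(t-1)\big)^{1/12}\qquad(t\in\mathcal I,\ t\ge2).
\end{equation}

On $\mathcal I\cap[1,\infty)$, \eqref{eq:V1} gives $\dot V_1\le-\frac12V_1+C|z|^2$. Moreover, every unit interval in $\mathcal I$ contains a point where $V_1\le C$. For $\ell\ge1$ put $a_\ell(t)=k(t)-k(t-\ell-1)$. It follows that, for $t\in\mathcal I$ with $t\ge\ell+2$,
\[
\max_{[t-\ell,t]}|z|\le Ca_\ell(t)^{1/12},\qquad
V_1(t)\le Ce^{-\ell/2}+Ca_\ell(t)^{1/6},
\]
with $C$ independent of $\ell$.

Choose a finite $\Lambda$ such that $\kappa\le k^*+1$ implies $|\tilde q|\le\Lambda$, and take $T,\epsilon$ from Step~3. Then choose $\ell\ge T$ large and $a_*>0$ small, so that for these $t$ the inequality $a_\ell(t)\le a_*$ implies
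\[
|z(t)|\le1,\qquad\int_{t-T}^t|z|^2\le\epsilon,\qquad V_1(t)<\epsilon\,(k^*)^{-2}e^{-k^*T}.
\]
Suppose in addition that $\kappa(t)\le k^*+1$. If $|\tilde p(t)|>1$, then $\tilde\theta(t)\in\mathcal C_\Lambda$, and \eqref{eq:exc} contradicts the bound on $V_1(t)$. Hence $t\notin\mathcal B$.

So every $t\in\mathcal B$ satisfies $t<\ell+2$, or $\kappa(t)>k^*+1$, or $a_\ell(t)>a_*$. By \eqref{eq:lag}, the second alternative holds on a subset of $\mathcal I$ of measure at most $1$. The integral of $a_\ell$ over $\mathcal I\cap[\ell+1,\infty)$ telescopes and is at most $(\ell+1)k^*$. Thus $\mathcal B$ has measure at most $\ell+3+(\ell+1)k^*/a_*$, and $\int m\le C$.

\medskip\noindent\emph{Step 5: completeness and boundedness.}
Let $W=e^AV$, and let $s_m$ be the smallest eigenvalue of $S$. By \eqref{eq:V} and Step~4,
\begin{equation}\label{eq:W}
W(t)+\int_s^te^A|z|^2\le CW(s)\quad(s\le t),\qquad W(0)\le Cd_0^2 .
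\end{equation}
By \eqref{eq:filters},
\begin{equation}\label{eq:norm}
|(z,\tilde\theta,\tilde r)|^2\le CV/s_m,\qquad V/s_m\le CW .
\end{equation}
After any time $s$ we therefore have $\kappa\le C(1+W(s))$ and $|\tilde r|^2\le Ce^{-A}W(s)$. The first term of \eqref{eq:k} vanishes when $k\ge\kappa+1$. The integral of the second term is controlled by \eqref{eq:trK}. Hence
\begin{equation}\label{eq:kbound}
k(t)\le k(s)+C(1+W(s))\qquad(s\le t).
\end{equation}
Taking $s=0$ shows that all observer states are bounded. By \eqref{eq:filters}, $S$ stays uniformly positive definite on bounded time intervals. The solution is therefore defined on $[0,\infty)$.

\medskip\noindent\emph{Step 6: the output map, and part (a).}
Let $\rho=v^TS\tilde\theta/v^TSv$ and $d=\check p-\hat p$. Since $\tilde\theta=\tilde p\,v+(\beta-\frac12\tilde p^2)\col(0,1)$, we have
\begin{equation}\label{eq:rho}
\rho=\tilde p+\gamma\beta-\tfrac12\gamma\tilde p^2,\qquad
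\rho^2\le\frac{V}{v^TSv}\le\frac{V}{s_m},
\end{equation}
where the first inequality is Cauchy--Schwarz. If $|\gamma\tilde p|\le1$, then $|d|\le2|\gamma\beta|\le2|\rho|+3|\tilde p|$. If $|\gamma\tilde p|>1$, the support of $\varsigma$ gives $|d|\le1/|\gamma|\le|\tilde p|$. As $\hat\omega-\omega=Lz+(\tilde p+d)n$, in all cases
\begin{equation}\label{eq:outbound}
|\hat\omega-\omega|^2\le CV/s_m\le Cd_0^2 .
\end{equation}

Assume now that $Jr\times r$ is persistent, and take $T,\epsilon$ from Step~3 with $\Lambda=\infty$. Put $k_1=k(1)\ge k_0$. Monotonicity of $k$ gives $A(1)\le k_1$ and $A(t)\ge k_1(t-1)$. Since $V\le C(\kappa+|\tilde r|^2)$, \eqref{eq:lag} and \eqref{eq:k} give $\int_0^1V\le Ck_1$. Apply \eqref{eq:W} from a point of $[0,1]$ where $V\le Ck_1$, and then \eqref{eq:kbound} with $s=1$. This yields
\[
W(1)\le Ck_1e^{k_1}\le Ce^{2k_1},\qquad\sup k\le Ce^{2k_1}.
\]
For $t\ge T+3$, \eqref{eq:W} now gives
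\[
\int_{t-T}^t|z|^2\le Ce^{-k_1(t-T-3)}\le Ce^{-(t-T-3)} .
\]
So the hypothesis of \eqref{eq:exc} holds for all $t\ge t_1$, where $t_1\ge T+5$ does not depend on the initial errors. For such $t$,
\[
\frac{V(t)}{s_m(t)}\le\frac{k(t)^2}{\epsilon}\,e^{-A(t-T)}W(t)
\le Cd_0^2e^{-k_1(t-T-5)}\le Cd_0^2e^{-k_0(t-T-5)} .
\]
For $t\le t_1$ we have $V/s_m\le Cd_0^2$. Hence $V/s_m\le Cd_0^2e^{-k_0t}$ for all $t$. Together with \eqref{eq:norm} and \eqref{eq:outbound}, this proves (a).

\medskip\noindent\emph{Step 7: part (b).}
Let $0<d_0\le\bar d$; the case $d_0=0$ is covered by \eqref{eq:outbound}. Constants may now depend on $\bar d$. By Step~5,
\begin{equation}\label{eq:b0}
k\le C,\qquad|z|+|\tilde\theta|+|h|\le C_0d_0,\qquad
V(t)+\int_t^\infty|z|^2\le Cd_0^2e^{-k_0t}
\end{equation}
for some constant $C_0$. For $t\ge1$, \eqref{eq:oneside} shows that $|z|\ge|z(t)|/2$ on the interval of length $|z(t)|/(2C_0d_0)\le\frac12$ that ends at $t$. Therefore $|z(t)|^3\le8C_0d_0\int_{t-1}^t|z|^2$, and
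\begin{equation}\label{eq:b1}
|z(t)|\le Cd_0e^{-k_0t/3}.
\end{equation}

It remains to estimate $\check p-p=\tilde p+d$. By \eqref{eq:b0} and \eqref{eq:exc}, for every finite $\Lambda$ there are constants $t_\Lambda,\epsilon_\Lambda>0$ such that
\[
x^TS(t)x\ge\epsilon_\Lambda|x|^2\qquad(x\in\mathcal C_\Lambda,\ t\ge t_\Lambda).
\]
Since $\hat p$ is bounded, $v$ stays in a fixed cone $\mathcal C_\Lambda$. So there is a constant $C_1>0$ such that, after a fixed time,
\[
|\gamma|\le C_1,\qquad|\rho|\le Cd_0e^{-k_0t/2}.
\]
Now take $\Lambda=10C_1C_0\bar d$. If $\tilde\theta\notin\mathcal C_\Lambda$, then $|\tilde p|\le|\tilde q|/\Lambda\le1/(10C_1)$. If $\tilde\theta\in\mathcal C_\Lambda$ and $t\ge t_\Lambda$, then $\tilde p^2\le V/\epsilon_\Lambda$. Hence there is a fixed time $t_2$ after which
\[
|\gamma\tilde p|\le\tfrac1{10},\qquad|\gamma\rho|\le\tfrac1{10}.
\]
By \eqref{eq:rho}, $|\gamma^2\beta|\le\frac14$ for $t\ge t_2$. The definition of $\varsigma$ then gives $d+\frac12\gamma d^2=\gamma\beta$ and $|\gamma d|\le\frac12$. Substituting in \eqref{eq:rho},
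\[
\rho=(\tilde p+d)\big(1+\tfrac12\gamma(d-\tilde p)\big),
\]
and the second factor is at least $\frac12$. Thus $|\check p-p|\le2|\rho|\le Cd_0e^{-k_0t/2}$. With \eqref{eq:b1}, this proves \eqref{eq:main} for $t\ge t_2$. For $t\le t_2$ it follows from \eqref{eq:outbound}.
\end{proof}

\begin{rem}
The same proof covers the two-direction setting of \cite{S16,S20}, with no condition on the motion other than bounded $\omega$. Let $r=\col(r_1,r_2)$ with $r_1,r_2$ independent, and $w=\dot r$. Then
\[
\omega=Lw:=-(r_{1\times}^2+r_{2\times}^2)^{-1}(w_1\times r_1+w_2\times r_2),
\]
and $L$ is bounded because $r_1^Tr_2$ is constant. So $\dot w=Q(w)+F\tau$ with a new quadratic map $Q$, a new $F$ and a new constant $c$. Delete $\theta,\psi,\Phi,S$ from the design and set $\hat\omega=L\hat w$. Then $\eta=z$ and $K=0$, and \eqref{eq:zsmall} alone bounds the measure of $\mathcal B$. Inequality \eqref{eq:W} gives $|(z,\tilde r)(t)|\le Cd_0e^{-k_0(t-t_0)/2}$ for all initial errors.
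\end{rem}

\subsection*{Necessity of the condition}

Consider an observer
\[
\dot x=\mathcal F(x,r,\tau),\qquad\hat\omega=\mathcal H(x,r),
\]
on an open subset $X$ of a Euclidean space of any dimension, with $\mathcal F$ and $\mathcal H$ locally Lipschitz. It is started from a guess $\omega^0\in\R^3$ by a rule $x(t_0)=\iota(r(t_0),\omega^0)$.

We call the observer \emph{admissible} if for all $M,T>0$ there is a compact set $\mathcal K\subset X$ with the following property. Along every motion on $[0,T]$ with $|\omega|,|\tau|\le M$, the solution started from the correct guess stays in $\mathcal K$ and gives $\hat\omega=\omega$.

We say that it \emph{converges exponentially along a motion} if for every $\bar d>0$ there are $C,\alpha>0$ such that
\begin{equation}\label{eq:conv}
|\hat\omega(t)-\omega(t)|\le Ce^{-\alpha(t-t_0)}|\omega^0-\omega(t_0)|
\end{equation}
whenever $t\ge t_0\ge0$ and $|\omega^0-\omega(t_0)|\le\bar d$.

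\begin{thm}\label{th:nec}
Consider a motion satisfying \ref{as:1} and \ref{as:2}. Some admissible observer converges exponentially along it if and only if {\rm(E)} holds. The observer \eqref{eq:obs}--\eqref{eq:out} does so along all motions satisfying \ref{as:2} and {\rm(E)}.
\end{thm}

\begin{proof}
Initialize \eqref{eq:obs} by
\[
\Phi=0,\quad S=I,\quad k=k_0,\quad\hat r=r,\quad
\xi=r\times\omega^0-k_0r,\quad\psi=\col\big(p^0,\tfrac12(p^0)^2\big),
\]
where $p^0=r^TJ\omega^0$. For the correct guess, $V$ vanishes initially, hence identically by \eqref{eq:V}. Then $\beta=0$ and $\hat\omega=\omega$. Also $k\le\max(k_0,1+\sup\kappa)$, and $\kappa$ is bounded in terms of $M$. With \eqref{eq:filters}, this proves admissibility. For $|\omega^0-\omega(t_0)|\le\bar d$ we have $d_0\le C(1+\bar d)|\omega^0-\omega(t_0)|$. So Theorem~\ref{th:main}(b) gives \eqref{eq:conv} under (E).

Conversely, suppose that (E) fails and that an admissible observer satisfies \eqref{eq:conv}. By Lemma~\ref{lem:twin}(ii),(iii), some $\Delta_\lambda$ is not persistent. Take $C,\alpha$ for $\bar d=(2|\lambda|+1)/J_m$, and fix $T$ such that
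\[
Ce^{-\alpha T}/J_m<1/J_M .
\]
There are times $t_i$ with $\epsilon_i:=\int_{t_i}^{t_i+T}|\Delta_\lambda|\to0$.

For $0<|\nu|\le2|\lambda|+1$, start the observer at $t_i$ from the guess $(\omega+\nu n)(t_i)$. Suppose first that it is driven by $r$ and the torque $\tau+\nu\Delta_{\nu/2}$. By Lemma~\ref{lem:twin}(i) and admissibility, it outputs $\omega+\nu n$ on $[t_i,t_i+T]$. It also stays in a compact set that does not depend on $i$ or $\nu$.

Since $\Delta_\lambda$ is affine in $\lambda$ with bounded coefficients, the $L^1$ distance between this torque and $\tau$ is at most a constant times $|\nu|(\epsilon_i+|\nu-2\lambda|)$. Apply Gronwall's lemma in a compact neighbourhood of that set. For $i$ large and $\nu$ close to $2\lambda$, the observer driven by the true torque satisfies
\[
|\hat\omega-\omega-\nu n|(t_i+T)\le C_T|\nu|\big(\epsilon_i+|\nu-2\lambda|\big),
\]
with $C_T$ independent of $i$ and $\nu$. Combine this with \eqref{eq:conv} and $1/J_M\le|n|\le1/J_m$, and divide by $|\nu|$:
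\[
1/J_M\le Ce^{-\alpha T}/J_m+C_T\big(\epsilon_i+|\nu-2\lambda|\big).
\]
Letting $i\to\infty$ and then $\nu\to2\lambda$ through nonzero values contradicts the choice of $T$.
\end{proof}

\section{Examples}\label{sec:ex}

We first determine when (E) holds in free rotation, where \ref{as:2} is automatic. Recall that for distinct moments, a solution $\omega$ of the torque-free Euler equations is constant, or nonconstant and periodic, or lies on a separatrix and tends to an equilibrium.

\begin{prop}\label{prop:free}
Assume \ref{as:1}, distinct principal moments and $\tau=0$. Then {\rm(E)} fails if and only if $r\times J\omega=0$ and $\omega$ is constant or lies on a separatrix. In particular, Theorem~\ref{th:main}(a) applies whenever $r(0)\times J\omega(0)\ne0$.
\end{prop}

\begin{proof}
Suppose that (E) fails. Then along some limit motion $Hr\times\bar\omega\equiv0$, where $\bar\omega=\omega+\lambda r$. This limit motion is again a free rotation, so $p$ and $\omega^TJ\omega$ are constant. By \eqref{eq:jdot} so is $j$, and hence so is $\bar\omega^TJ\bar\omega$. Let $s_1,s_2,s_3$ be the elementary symmetric functions of the moments. The Cayley--Hamilton theorem gives
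\[
HJH=(s_1^2-4s_2)J+4s_3I,
\]
so $(Hr)^TJ(Hr)$ is constant too.

We show that $r$ is constant. If $(Hr)^TJ(Hr)=0$, then $r$ is always an eigenvector of $J$, hence constant. Otherwise $\bar\omega=a\,Hr$, where $a$ is continuous and $a^2$ is constant, so $a$ is constant. If $a=0$, then $\dot r=r\times\bar\omega=0$. If $a\ne0$, the identity
\[
p+\lambda j=r^TJ\bar\omega=a\,(s_1j-2r^TJ^2r)
\]
shows that $r^TJ^2r$ is constant. The values of $r^TJ^ir$ for $i=0,1,2$ determine the squared principal components of $r$ through a nonsingular Vandermonde system. So $r$ is constant in this case as well.

Consequently $\omega=pn$ is an equilibrium along the limit motion, and $r\times J\omega=0$ there. The quantity $|r\times J\omega|^2=|J\omega|^2-p^2$ is conserved, so it also vanishes along the original motion. The closure of the original orbit of $\omega$ contains an equilibrium, which excludes a nonconstant periodic orbit.

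Conversely, in the listed cases there is a limit motion along which either $\omega=0$, or $r$ and $\omega$ lie on the same principal axis. Along it $Hr\times\omega\equiv0$, so (E) fails.
\end{proof}

These exceptional motions are the ones for which \eqref{eq:PE} fails \cite[Theorem~3]{MP}. In general, however, (E) and \eqref{eq:PE} are different conditions.

\begin{ex}[Persistence of excitation is not necessary]
Let $r$ be constant and not a principal axis, and let $\omega=r\sin t$, with the torque determined by \eqref{eq:model}. Then \eqref{eq:PE} fails. But
\[
Hr\times(\omega+\lambda r)=-2(\sin t+\lambda)\,Jr\times r
\]
is persistent for every $\lambda$, and so is $Jr\times r$. Theorem~\ref{th:main}(a) applies although the measurement never changes. The spin is revealed by the torque that keeps the axis fixed.
\end{ex}

\begin{ex}[Persistence of excitation is not sufficient]\label{ex:twin}
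Let $J=\operatorname{diag}(2,2,1)$, $\mathbf e_3=\col(0,0,1)$, $0<\varphi<\pi/2$, and
\[
r=\col(\cos\varphi\cos t,\ -\cos\varphi\sin t,\ \sin\varphi).
\]
This direction satisfies \eqref{eq:PE}. It is produced, with $\tau=0$, both by $\omega=\mathbf e_3$ and by
\[
\omega'=\mathbf e_3+r/\sin\varphi .
\]
Indeed $J\omega'=2r/\sin\varphi$, so Euler's equation for $\omega'$ reduces to $\dot r=r\times\omega'$. No estimator driven by $r$ and $\tau$ can converge to both velocities from the same initial state. For this body, a result based on \eqref{eq:PE} alone cannot be global.
\end{ex}

\begin{ex}[The dependence on $\bar d$ in part (b) cannot be removed]
In Example~\ref{ex:twin}, let $\varphi$ vary smoothly with $\varphi,\dot\varphi,\ddot\varphi\to0$, and let $\varphi=1/i$ on an interval of length $i$ for every integer $i\ge1$. Take $\omega=\mathbf e_3+\dot\varphi\,\partial_\varphi r\times r$, with the torque determined by \eqref{eq:model}. Then \ref{as:2} holds. Since $Hr=r+2\sin\varphi\,\mathbf e_3$, we have $|Hr\times(\omega+\lambda r)|\to1$ for every $\lambda$, so (E) holds.

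Start any admissible observer at the beginning of the $i$th interval, from the guess $\omega'$. Its error remains equal to $1/\sin(1/i)$ for a time $i$. So \eqref{eq:conv} cannot hold with $C$ and $\alpha$ independent of $\bar d$. For the observer \eqref{eq:obs} we have $d_0=O(i^2)$, so \eqref{eq:main} cannot hold with a single $C$ either.
\end{ex}

\section{Conclusions--Perspectives}\label{sec:concl}

For a rigid body with known inertia, known bounded torque and bounded velocity, one measured direction allows exponential estimation of the angular velocity from every initial guess by an admissible observer, uniformly in the initial time, exactly when (E) holds. One smooth observer, built from the inertia matrix alone, achieves this along all such motions at an assignable rate. For distinct principal moments, its zero error is uniformly globally exponentially stable.

The analysis assumes exact measurements, and no numerical study is reported. The gain $k$ never decreases, so persistent noise can make it drift, and a large gain can make $S$ ill-conditioned. Natural next steps are a gain law with leakage that retains global convergence, a reduction of the eighteen observer states, and the interconnection with a controller that enforces (E).

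\begin{thebibliography}{99}

\bibitem{BAT} S. Berkane, A. Abdessameud and A. Tayebi. Global exponential angular velocity observer for rigid body systems. \emph{IEEE Conference on Decision and Control}, 2016. arXiv:1603.09234.

\bibitem{CO} A. Carmi and Y. Oshman. Nonlinear observability analysis of spacecraft attitude and angular rate with inertia uncertainty. \emph{J. Astronautical Sciences}, 57(1--2):129--148, 2009.

\bibitem{FB} F. Ferrante and G. Besan\c con. On angular speed estimation of rigid bodies (extended version). arXiv:2103.03310, 2021.

\bibitem{KSA} D. Karagiannis, M. Sassano and A. Astolfi. Dynamic scaling and observer design with application to adaptive control. \emph{Automatica}, 45(12), 2009.

\bibitem{Kre} G. Kreisselmeier. Adaptive observers with exponential rate of convergence. \emph{IEEE Trans. Automatic Control}, 22(1), 1977.

\bibitem{MP} L. Magnis and N. Petit. Angular velocity nonlinear observer from single vector measurements. \emph{IEEE Trans. Automatic Control}, 61(9), 2016. Theorem numbers refer to arXiv:1503.03062.

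\bibitem{OD} Y. Oshman and F. Dellus. Spacecraft angular velocity estimation using sequential observations of a single directional vector. \emph{J. Spacecraft and Rockets}, 40(2), 2003.

\bibitem{Pra} L. Praly. Asymptotic stabilization via output feedback for lower triangular systems with output dependent incremental rate. \emph{IEEE Trans. Automatic Control}, 48(6), 2003.

\bibitem{PO} M. L. Psiaki and Y. Oshman. Spacecraft attitude rate estimation from geomagnetic field measurements. \emph{J. Guidance, Control, and Dynamics}, 26(2), 2003.

\bibitem{Sal} S. Salcudean. A globally convergent angular velocity observer for rigid body motion. \emph{IEEE Trans. Automatic Control}, 36(12), 1991.

\bibitem{S16} I. Sarras. Continuous globally exponential rigid-body angular velocity estimation from attitude measurements. arXiv:1611.05430, 2016.

\bibitem{S20} I. Sarras. Global exponential estimation of rigid body angular velocity directly from multiple vector measurements. 2020. Available from ONERA, \texttt{w3.onera.fr/copernic}.

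\bibitem{WB} J. C. Willems and C. I. Byrnes. Global adaptive stabilization in the absence of information on the sign of the high frequency gain. In \emph{Analysis and Optimization of Systems}, Springer, 1984.

\bibitem{Zha} Q. Zhang. Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems. \emph{IEEE Trans. Automatic Control}, 47(3), 2002.

\end{thebibliography}

\end{document}
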